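\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cS}{\mathcal S}
\newcommand{\cM}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\MISE}{\operatorname{MISE}}
\newcommand{\AMISE}{\operatorname{AMISE}}
\newcommand{\ISB}{\operatorname{ISB}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Rem}{\operatorname{Rem}}
\newcommand{\tr}{\operatorname{tr}}
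\newcommand{\dv}{\operatorname{div}}

\title{Minimax and Adaptive Bandwidth Selection\\ for Densities with Jumps and Kinks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a smooth density, the MISE-optimal bandwidth of a kernel estimator can be estimated with relative error $n^{-1/2}$. When the density or one of its first derivatives jumps, the known rates are much slower. We determine the optimal rates, in every dimension $d$ and for full bandwidth matrices. Let the density have H\"older smoothness $s$ on both sides of an unknown hypersurface across which its $m$th derivative jumps, where $s\ge m+1$ and $s>m+d/2$. The minimax relative rate is $n^{-s/(2s+1)}$ for $m=0,3$, it is $n^{-(s-1)/(2s+1)}$ for $m=1,2$, and it is $n^{-1/2}$ if no derivative of order below four jumps. These rates do not depend on $d$. They are attained by a U-statistic that extrapolates the density of pairwise differences to the origin and never locates the singularities. A single selector adapts to $m$ and $s$ at the cost of replacing $n$ by $n/\log\log n$. This cost is unavoidable when $m\le3$. For smooth univariate densities the same selector pays nothing and attains the Fan--Marron efficiency bound. We also obtain the minimax rate and a limit law for the weak-curvature functional of a kinked density.
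\end{abstract}

\noindent\textbf{Keywords:} Kernel density estimation, bandwidth matrix, piecewise smoothness, weak curvature, minimax rate, adaptation

\noindent\textbf{MSC 2020:} Primary 62G07, 62G20; secondary 62C20.

\section{Introduction}

Suppose that an independent sample $X_1,\dots,X_n$ is drawn from a density $f$ on $\R^d$. A kernel $K$ and a symmetric positive definite matrix $H$ define the estimator
\[
\widehat f_H(x):=\frac1n\sum_{i=1}^nK_H(x-X_i),\qquad K_H(x):=\frac{K(H^{-1}x)}{\det H}.
\]
Let $H_f$ minimize $\MISE_f(H):=\E\|\widehat f_H-f\|_2^2$. A data-driven bandwidth $\widetilde H$ is customarily judged by its relative error
\[
\err(\widetilde H,f):=|\widetilde H-H_f|/|H_f|,
\]
where $|\cdot|$ is the Frobenius norm. For smooth univariate densities this problem is well understood. The best rate is $n^{-1/2}$, and the best asymptotic variance is known \cite{HM91,HSJM,FM92}. The theory rests on estimation of $R(f''):=\int(f'')^2$ \cite{HM87,BR88}. For bandwidth matrices under smoothness assumptions, see \cite{CD18}.

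Many ordinary densities fall outside this theory. The exponential density jumps, the Laplace density has a jump in its first derivative, and Huber's density has one in its second. MISE expansions for such cases go back to van Eeden \cite{vE85} and Cline and Hart \cite{CH91}. Van Es \cite{vEs92} showed that cross-validation has relative error $n^{-1/4}$ if $f$ jumps and $n^{-1/8}$ if $f'$ jumps, against $n^{-1/10}$ in the smooth case. Van Es and Hoogstrate \cite{vEH94,vEH97} studied how curvature estimators and plug-in rules deteriorate, and Savchuk \cite{Sav} studied one-sided cross-validation for nonsmooth densities. These papers analyze particular selectors. To our knowledge, the best achievable accuracy has not been determined for any type of singularity, even when $d=1$.

Our starting point is the paper of Kabgani and Lotfian \cite{KL}. Motivated by densities with kinked curvature, they read $R(f'')$ in the weak sense and prove that a plug-in rule is consistent. They leave open rates, limit laws, data-driven pilots, adaptive minimax optimality and bandwidth matrices. Tuning their rule cannot settle these questions. If $f''$ jumps, their curvature estimator with a nonnegative pilot kernel and pilot bandwidth $b$ has bias of order $b$ and a variance term of order $n^{-2}b^{-9}$, which balance at the rate $n^{-2/11}$; compare \cite{vEH94}. Even the exact AMISE bandwidth then has relative error of order $n^{-1/5}$ (Remark~\ref{rem:amise}).

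We show that much more is possible. Let $f$ have smoothness $s$ on both sides of an unknown interface, and let $m$ be the order of the first derivative that jumps. For $s\ge m+1$ and $s>m+d/2$, the minimax relative rate is $n^{-\rho}$, with $\rho$ given in Table~\ref{tab}. In particular, for each example of \cite{KL} every exponent below $1/2$ is attainable. On the other hand, for finite $s$ a single kink rules out the root-$n$ rate, even if its position is known.

\begin{table}[ht]
\centering
\caption{Minimax relative rates $n^{-\rho}$. The optimal bandwidth has order $n^{-1/(d+k)}$.}
\label{tab}
\begin{tabular}{clccc}
\toprule
$m$&First discontinuity&$k$&$a:=k-m-1$&$\rho=\rho(s,m)$\\
\midrule
0&the density&1&0&$s/(2s+1)$\\
1&first derivative&3&1&$(s-1)/(2s+1)$\\
2&second derivative&4&1&$(s-1)/(2s+1)$\\
3&third derivative&4&0&$s/(2s+1)$\\
4&fourth, higher, or none&4&$-1$&$1/2$\\
\bottomrule
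\end{tabular}
\end{table}

The MISE depends on $f$ only through the density $g$ of $X_1-X_2$. Smoothed cross-validation \cite{HMP} and the selectors of Hjort \cite{Hjort} use this fact with smooth approximations to $g$. A singularity of $f$ makes $g$ nonsmooth at the origin, which is where it is needed. The leading nonsmooth term is familiar from the MISE expansions above and, for indicator functions, from the relation between covariogram and perimeter \cite{Gal}. Our main analytic result is that ellipsoidal averages of $g$ have a one-sided expansion in the radius, odd powers included, up to order $s+m+1$. All the singularities of $f$ therefore show up at one known point, where they can be handled as in boundary kernel estimation.

The paper establishes the following.
\begin{itemize}
\item Matching upper and lower bounds for all the rates in Table~\ref{tab} (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
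\item The exact cost of adapting to unknown smoothness, and a selector that pays only this cost. We use Lepski's method \cite{Lep} for the upper bound, and a mixture over scales, as in adaptive testing \cite{Spok}, for the lower bound.
\item The minimax rate and a normal limit for weak curvature, and efficiency of the adaptive selector in the smooth univariate case (Theorems~\ref{thm:curv} and~\ref{thm:eff}).
\end{itemize}

Section~\ref{sec:prel} defines the model. Sections~\ref{sec:g} and~\ref{sec:mise} expand the difference density and the MISE. Section~\ref{sec:sel} constructs the selector, Section~\ref{sec:low} proves the lower bounds, Section~\ref{sec:lim} gives limit laws, and Section~\ref{sec:disc} discusses the scope of the results.

\section{Preliminaries}\label{sec:prel}

\subsection{Kernel assumptions}

\begin{assumption}[\textbf{Kernel conditions}]
The kernel $K$ is a radial, weakly differentiable probability density with $R(K):=\int K^2<\infty$. Both $K$ and $|\nabla K|$ have finite moments of all orders.
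\end{assumption}

This covers the Gaussian, Epanechnikov and biweight kernels. For an integrable function $V$, define $V_H$ in the same way as $K_H$, and put
\[
g(u):=\int f(x)f(x+u)\,dx,\qquad T_V(H):=\int V(v)g(Hv)\,dv,\qquad M_j(V):=\int V(v)|v|^j\,dv.
\]
With $\Lambda:=K*K-2K$, the bias--variance decomposition reads
\begin{equation}\label{eq:mise}
\MISE_f(H)=\frac{R(K)}{n\det H}+\ISB_f(H)-\frac{T_{K*K}(H)}n,
\end{equation}
where $\ISB_f(H):=\|K_H*f-f\|_2^2=g(0)+T_\Lambda(H)$. Note that $M_0(\Lambda)=-1$ and $M_2(\Lambda)=0$.

Let $Y,Y'$ be independent with the law of one coordinate under $K$. Set $\mu_2:=\E Y^2$ and
\[
\lambda_j:=\int\Lambda(v)|v_1|^j\,dv=\E|Y+Y'|^j-2\E|Y|^j.
\]
Then $\lambda_1<0$ and $\lambda_4=6\mu_2^2$. Also $\lambda_j>0$ for $j>2$, because for $xy\ne0$
\[
\tfrac12(|x+y|^j+|x-y|^j)\ge(x^2+y^2)^{j/2}>|x|^j+|y|^j.
\]

\subsection{Piecewise smooth densities}

Fix an integer $N\ge d+10$ and a number $B\ge2$. An \emph{interface} is a set $\Gamma=\{\phi=0\}$, where $\phi\in C^N(\R^d)$ has all derivatives of orders $0,\dots,N$ bounded by $B$ and satisfies $|\phi|+|\nabla\phi|\ge1/B$. It may be empty, disconnected or unbounded. Let $\nu:=\nabla\phi/|\nabla\phi|$ be its normal and $\sigma$ its surface measure. For $d=1$, $\Gamma$ is a separated set of points and $\sigma$ is counting measure.

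Put $w(x):=(1+|x|)^{-d-1}$. We use two standard consequences of the bounds on $\phi$. For some $r_0=r_0(d,B)$, the map $(y,t)\mapsto y+t\nu(y)$ gives coordinates $\Gamma\times(-r_0,r_0)$ on the $r_0$-neighborhood of $\Gamma$, with Jacobian $1+O(|t|)$. Moreover,
\begin{equation}\label{eq:tube}
\int_\Gamma w\,d\sigma\le C,\qquad \int_{\operatorname{dist}(x,\Gamma)\le r}w(x)\,dx\le Cr\quad(r>0).
\end{equation}

Let $t=\ell+\alpha$ with $\ell\ge0$ an integer and $0<\alpha\le1$. We write $\|F\|_{(t)}$ for the least $C$ such that, on each ball of diameter one with center $x$, the operator norms of $D^jF$, $j\le\ell$, and the $\alpha$-H\"older constant of $D^\ell F$ are at most $Cw(x)$. This norm is nondecreasing in $t$. Set $\|F\|_{(0)}:=\sup|F|/w$.

A \emph{piecewise function} has the form $F=F_+1_{\{\phi>0\}}+F_-1_{\{\phi\le0\}}$, with $F_\pm$ defined on $\R^d$. Its norm is $\|F\|_{(t)}:=\max_\pm\|F_\pm\|_{(t)}$, its derivatives are taken piecewise, and its jump is $[F]:=(F_+-F_-)|_\Gamma$. It has \emph{contact of order $m$} if all derivatives of $F_+-F_-$ of order less than $m$ vanish on $\Gamma$. In that case its piecewise derivatives up to order $m$ are weak derivatives, and
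\[
[D^mF]=J\,\nu^{\otimes m}
\]
for a scalar function $J$ on $\Gamma$.

\begin{definition}[\textbf{Density classes}]
A pair $(s,m)$ with $m\in\{0,\dots,4\}$ is \emph{admissible} if $m+1\le s\le N-5$ and $s>m+d/2$. The class $\cF_{s,m}=\cF_{s,m}(B)$ consists of the densities $f$ that are piecewise functions for some interface, have $\|f\|_{(s)}\le B$ and contact of order $m$, and satisfy
\begin{equation}\label{eq:nondeg}
\int_\Gamma J^2\nu\nu^\top d\sigma\succeq B^{-1}I\quad\text{if }m\le1,\qquad
\int_\Gamma J^2\,d\sigma\ge B^{-1}\quad\text{if }m\in\{2,3\}.
\end{equation}
No jump is required when $m=4$.
\end{definition}

For $d=1$, both conditions in \eqref{eq:nondeg} say that the squared jumps of $f^{(m)}$ sum to at least $1/B$. Since $N$ is arbitrary, so is the upper limit on $s$.

\begin{example}[\textbf{Members of the classes}]\label{ex}
For any admissible $s$ and large $B$, the uniform and exponential densities have $m=0$, the Laplace density has $m=1$, the four examples in \cite[Section 9]{KL} have $m=2$, and the normal density has $m=4$. In every dimension and for $m\le3$, the density proportional to
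\[
e^{-|x|^2/2}+(1-|x|^2)^m1_{\{|x|<1\}}
\]
belongs to $\cF_{N-5,m}(B/2)$ for large $B$, with $\phi(x)=\tanh(1-|x|^2)$.
\end{example}

Throughout, $(s,m)$ is admissible, $k,a,\rho$ are as in Table~\ref{tab}, and
\[
\beta:=s+m+1,\qquad h:=n^{-1/(d+k)},\qquad \cS:=\{S=S^\top:\kappa^{-1}I\preceq S\preceq\kappa I\}.
\]
The number $\kappa>2$ is fixed in Lemma~\ref{lem:loc}. Note that $k\le2m+1$, $\beta\ge2m+2$ and $\beta-k=s-a$, and that $\rho=(s-a)/(2s+1)$ for $m\le3$. Unless stated otherwise, constants are uniform in $n$, $s$, the interface and $f\in\cF_{s,m}$. We write $d\omega$ for the uniform probability on the unit sphere.

\section{The Difference Density near the Origin}\label{sec:g}

\subsection{Leading terms}

\begin{lemma}[\textbf{First singular term}]\label{lem:lead}
Let $f$ be a real piecewise function with contact of order $m$ and $\|f\|_{(m+1)}<\infty$. Then $g=\sum_{j\le2m+1}g_j+\Rem_f$, where $g_j=0$ for odd $j<2m$,
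\[
g_{2j}(u)=\frac{(-1)^j}{(2j)!}\|(u\cdot\nabla)^jf\|_2^2,\qquad
g_{2m+1}(u)=\frac{(-1)^{m+1}}{2(2m+1)!}\int_\Gamma J^2|u\cdot\nu|^{2m+1}d\sigma,
\]
and $|\Rem_f(u)|\le C\|f\|_{(m+1)}^2|u|^{2m+2}$ for all $u$. If $\psi$ is another such function with the same interface, then
\begin{equation}\label{eq:polar}
|\Rem_{f+\psi}(u)-\Rem_f(u)|\le C\bigl(\|f\|_{(m+1)}+\|\psi\|_{(m+1)}\bigr)\|\psi\|_{(m+1)}|u|^{2m+2}.
\end{equation}
\end{lemma}

\begin{proof}
Normalize $\|f\|_{(m+1)}=1$. Fix a unit vector $e$ and put $F:=(e\cdot\nabla)^mf$. Since $f$ has $m$ weak derivatives in $L^2$, the even function $r\mapsto g(re)$ is $C^{2m}$. Its derivative of order $2j$ at zero is $(-1)^j\|(e\cdot\nabla)^jf\|_2^2$, and
\begin{equation}\label{eq:2m}
\frac{d^{2m}}{dr^{2m}}g(re)=(-1)^m\Bigl\{\|F\|_2^2-\tfrac12\|F(\cdot+re)-F\|_2^2\Bigr\}.
\end{equation}
Let $r>0$ be small. Points $x$ on the same side of $\Gamma$ as $x+re$ contribute $O(r^2)$ to the last squared norm, since $F_\pm$ are Lipschitz with weight $w$. Any other point is $x=y+t\nu(y)$ with $y\in\Gamma$ and $|t|\le r$. Here $\phi(x)$ has the sign of $t$, while
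\[
\phi(x+re)=|\nabla\phi(y)|(t+re\cdot\nu)+O(r^2).
\]
For given $y$, the relevant $t$ therefore form a set of measure $r|e\cdot\nu|+O(r^2)$. On that set the squared increment is $[F](y)^2+O(rw(y))$. As $[F]=J(e\cdot\nu)^m$, \eqref{eq:tube} gives
\[
\|F(\cdot+re)-F\|_2^2=r\int_\Gamma J^2|e\cdot\nu|^{2m+1}d\sigma+O(r^2).
\]
This also holds, trivially, for $r$ bounded away from zero. Integrating \eqref{eq:2m} $2m$ times proves the expansion. Finally, $f\mapsto\Rem_f(u)$ is a quadratic form, so \eqref{eq:polar} follows by polarization.
\end{proof}

\subsection{One-sided smoothness of ellipsoidal averages}

After averaging over directions, the expansion continues past the first singular term.

\begin{theorem}[\textbf{One-sided expansion}]\label{thm:exp}
Let $f\in\cF_{s,m}$ and let $p$ be a polynomial. Uniformly in $r\ge0$ and $S\in\cS$,
\[
\int p(\omega)g(rS\omega)\,d\omega=\sum_{0\le j<\beta}G_{j,p}(S)r^j+O(r^\beta),
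\]
with uniformly bounded coefficients.
\end{theorem}

\begin{proof}
Since $g$ is bounded, it suffices to consider $0<r<r_1$ for a small constant $r_1$. Let $\cE_t$ denote the functions of $r$ that equal, almost everywhere, a polynomial of degree less than $t$ plus $O(r^t)$, with uniform bounds on the coefficients and the remainder. Thus $\cE_0$ consists of bounded functions. A bounded Lipschitz function with derivative in $\cE_t$ lies in $\cE_{t+1}$. All polynomial weights below have bounded degree and coefficients.

\emph{Step 1: Averages centered on the interface.} Let $F$ be piecewise with $\|F\|_{(t)}\le C$, where $0\le t\le N-5$. We claim that, uniformly in $y\in\Gamma$,
\begin{equation}\label{eq:step1}
r\mapsto\int p(\omega)F(y+rS\omega)\,d\omega\quad\text{belongs to }\cE_t.
\end{equation}
This is clear for $t=0$. Otherwise, replace $F_\pm$ by their Taylor polynomials at $y$, at a cost $O(r^t)$. It remains to show that, for a polynomial $q$, the function
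\[
I(r):=\int q(\omega)1_{\{\phi(y+rS\omega)>0\}}\,d\omega
\]
has bounded derivatives up to order $N-1$ on $(0,r_1)$. For $d=1$ it is constant. For $d\ge2$, write $\omega=e\sin\vartheta+\omega'\cos\vartheta$, where $e=S\nu(y)/|S\nu(y)|$, $\omega'$ is a unit vector orthogonal to $e$, and $|\vartheta|\le\pi/2$. The function
\[
\Xi(r,\omega):=\frac{\phi(y+rS\omega)}r=\int_0^1\nabla\phi(y+zrS\omega)\cdot S\omega\,dz
\]
is bounded in $C^{N-1}$. As a function of $\omega$, it is within $O(r)$ in $C^1$ of $|S\nabla\phi(y)|\sin\vartheta$. For small $r$, it thus has the sign of $\vartheta$ when $|\vartheta|\ge\pi/4$, and $\partial_\vartheta\Xi\ge c$ when $|\vartheta|\le\pi/4$. By the implicit function theorem, $\{\Xi>0\}=\{\vartheta>\vartheta_0(r,\omega')\}$ with $\vartheta_0$ bounded in $C^{N-1}$. Now $I(r)$ is a constant multiple of $\int\!\int_{\vartheta_0(r,\omega')}^{\pi/2}q\cos^{d-2}\vartheta\,d\vartheta\,d\omega'$, and the claim follows.

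\emph{Step 2: A differentiation formula.} For piecewise functions $F_1,F_2$ define
\[
A_p(F_1,F_2)(r):=\int p(\omega)\int F_1(x)F_2(x+rS\omega)\,dx\,d\omega.
\]
Interchanging $F_1$ and $F_2$ amounts to replacing $p(\omega)$ by $p(-\omega)$. Suppose that $\|F_1\|_{(t)}+\|F_2\|_{(1)}\le C$. The distributional gradient of $F_2$ is the finite measure $\nabla F_2\,dx+[F_2]\nu\,d\sigma$. Hence $u\mapsto\int F_1(x)F_2(x+u)\,dx$ is Lipschitz, with gradient
\[
\int F_1(x)\nabla F_2(x+u)\,dx+\int_\Gamma F_1(y-u)[F_2](y)\nu(y)\,d\sigma(y)
\]
almost everywhere. Pass to polar coordinates and apply \eqref{eq:step1} and \eqref{eq:tube} to the surface term. With $p_i(\omega):=p(\omega)(S\omega)_i$, this gives
\begin{equation}\label{eq:diff}
A_p(F_1,F_2)'-\sum_iA_{p_i}(F_1,\partial_iF_2)\in\cE_t.
\end{equation}

\emph{Step 3: A gain of one order.} Let $\|F_1\|_{(t)}+\|F_2\|_{(t)}\le C$. We first show that $A_p(F_1,F_2)\in\cE_t$. For $t=0$ this is clear. For $0<t\le1$ it follows from $\|F_2(\cdot+u)-F_2\|_1\le C|u|^t$, a consequence of \eqref{eq:tube}. For $t>1$ it follows from \eqref{eq:diff} by induction on $\lceil t\rceil$.

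If $t\ge1$, more is true. By the previous paragraph, $A_q(\partial_iF_2,\partial_jF_1)\in\cE_{t-1}$ for every weight $q$. Applying \eqref{eq:diff} to the pair $(\partial_iF_2,F_1)$, with $t-1$ in place of $t$, gives $A_q(\partial_iF_2,F_1)\in\cE_t$. Interchanging the two arguments and using \eqref{eq:diff} once more gives $A_p(F_1,F_2)\in\cE_{t+1}$.

\emph{Step 4: Conclusion.} As in \eqref{eq:2m}, the derivative of order $2m$ of $\int p(\omega)g(rS\omega)\,d\omega$ is a finite sum of terms $A_q(F_1,F_2)$, where $F_1,F_2$ are partial derivatives of $f$ of order $m$. Step 3 applies with $t=s-m\ge1$. Integrating $2m$ times yields the order $(s-m+1)+2m=\beta$.
\end{proof}

Write $G_j:=G_{j,1}$ for $j<\beta$, and $G_j:=0$ for $j\ge\beta$. By Lemma~\ref{lem:lead},
\begin{equation}\label{eq:Gj}
G_j(S)=\int g_j(S\omega)\,d\omega,\qquad j\le2m+1.
\end{equation}
Fix radial functions $V_0,\dots,V_N\in C_c^\infty(\{1<|v|<2\})$ such that
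\begin{equation}\label{eq:V}
M_i(V_j)=\delta_{ij},\qquad 0\le i,j\le N.
\end{equation}
They exist because the powers $|v|^i$ are linearly independent on the annulus. Ordinary higher-order kernels constrain only the even powers of $|v|$. Here the odd powers are constrained too.

\begin{corollary}[\textbf{Differentiated expansion}]\label{cor:exp}
For every $q$, the functions $G_j$ are uniformly bounded in $C^q(\cS)$. Moreover,
\[
\Bigl\|T_V(r\,\cdot)-\sum_{j<\beta}M_j(V)r^jG_j\Bigr\|_{C^q(\cS)}\le C_qr^\beta.
\]
This holds for all $q$ if $V$ is one of the $V_j$, and for $q\le1$ if $V$ is $\Lambda$ or $K*K$.
\end{corollary}

\begin{proof}
By polar coordinates, Theorem~\ref{thm:exp} gives an expansion of $T_W(rS)$ with remainder $O(r^\beta)$ whenever $W$ is a finite sum of terms $W_0(|v|)p(v/|v|)$ in which $W_0(|v|)$ has finite absolute moments. This proves the case $q=0$. Since $T_W(rS)=\int W_S(u)g(ru)\,du$, its derivative in $S$ in the direction $E$ is
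\begin{equation}\label{eq:dS}
T_{W^*}(rS),\qquad W^*(v):=-\dv\{W(v)S^{-1}Ev\}.
\end{equation}
Starting from $W=V$, this operation can be performed $q$ times within the stated class of sums, with bounds uniform on $\cS$. So each derivative of order at most $q$ has a uniform expansion with bounded coefficients.

These are the derivatives of the original coefficients. Indeed, subtract the terms of degree less than $j$, divide by $r^j$ and let $r\downarrow0$. By induction on $j$, the resulting functions converge uniformly together with their derivatives. Taking $V=V_j$ gives the bound on $G_j$.
\end{proof}

\section{MISE Expansion and the Optimal Bandwidth Matrix}\label{sec:mise}

Lemma~\ref{lem:lead}, with $M_0(\Lambda)=-1$ and $M_2(\Lambda)=0$, gives
\begin{equation}\label{eq:isb}
\ISB_f(H)=\theta_f(H)+O(|H|^{k+1}),\qquad \theta_f(H):=\int\Lambda(v)g_k(Hv)\,dv,
\end{equation}
for all $H$. On $\cS$ we have $\theta_f=M_k(\Lambda)G_k$. Let $f^\wedge$ denote the Fourier transform of $f$. Since $\int\Lambda(v)|v\cdot\xi|^kdv=\lambda_k|\xi|^k$,
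\begin{equation}\label{eq:theta}
\theta_f(H)=
\begin{cases}
\dfrac{|\lambda_k|}{2\,k!}\displaystyle\int_\Gamma J^2|H\nu|^k\,d\sigma,&m\le1,\\[2ex]
\dfrac{\mu_2^2}{4(2\pi)^d}\displaystyle\int|H\xi|^4|f^\wedge(\xi)|^2d\xi=\dfrac{\mu_2^2}4\|\tr(H^2D^2f)\|_2^2,&m\ge2.
\end{cases}
\end{equation}
In both cases $\theta_f$ is convex.

\begin{lemma}[\textbf{Location of the optimum}]\label{lem:loc}
There is $\kappa=\kappa(d,K,B)$ such that, for large $n$ and all $f\in\cF_{s,m}$, the MISE has a minimizer, and every minimizer $H_f$ satisfies $2\kappa^{-1}I\preceq H_f/h\preceq(\kappa/2)I$.
\end{lemma}

\begin{proof}
We first show that $\theta_f(H)\ge c|H|^k$. For $m\le1$, \eqref{eq:nondeg} gives $\int J^2|H\nu|^2d\sigma\ge|H|^2/B$. Use $|H\nu|\ge|H\nu|^2/|H|$ if $k=1$, and H\"older's inequality if $k=3$. For $m\ge2$, use the fact that $|f^\wedge|\ge1/2$ on a fixed ball $\{|\xi|\le\delta\}$. This fact holds for every $m$, because $f\le Bw$.

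By \eqref{eq:isb}, there is $\delta'>0$ with $\ISB_f(H)\ge c|H|^k$ for $|H|\le\delta'$. If $|H|>\delta'$, let $e$ be a leading unit eigenvector of $H$. On the set $\{|\xi|\le\delta,\ |e\cdot\xi|\ge\delta/2\}$ we have $|H\xi|\ge c$, and hence $|1-K^\wedge(H\xi)|\ge c$. Plancherel's identity gives $\ISB_f(H)\ge c$.

Now $\MISE_f(hI)\le Ch^k$, and the last term of \eqref{eq:mise} is $O(1/n)=o(h^k)$. So any $H$ that does at least as well as $hI$ has $|H|\le Ch$ and $\det H\ge ch^d$. These matrices form a compact set, on which the MISE is continuous.
\end{proof}

Fix this $\kappa$, choose any minimizer $H_f$, and put $S_f:=H_f/h$. On $\cS$ define
\[
\cM_f(S):=\frac{\MISE_f(hS)}{h^k},\qquad
Q:=\sum_{j=k}^NM_j(\Lambda)h^{j-k}G_j,\qquad
\Phi(S):=\frac{R(K)}{\det S}+Q(S).
\]
Let $\eta_n:=h^{s-a}+n^{-3/5}$. Since $2s+1>2m+1+d\ge k+d$, we have $\eta_n\le2n^{-\rho}$, and $\eta_n=o(n^{-\rho})$ for each admissible pair.

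\begin{proposition}[\textbf{Stability of the optimum}]\label{prop:stab}
For large $n$ and all $S\in\cS$,
\begin{equation}\label{eq:lip}
|\nabla\cM_f(S)|\le C(|S-S_f|+\eta_n).
\end{equation}
If $E\in C^1(\cS)$ and $\widetilde S$ minimizes $\Phi+E$ on $\cS$, then
\begin{equation}\label{eq:stab}
|\widetilde S-S_f|\le C(\|\nabla E\|_\infty+\eta_n).
\end{equation}
Also $|\nabla\Phi(S_f)|\le C\eta_n$, and any two choices of $S_f$ differ by $O(\eta_n)$.
\end{proposition}

\begin{proof}
The function $1/\det S=\exp(-\log\det S)$ is strongly convex on $\cS$, $\theta_f$ is convex, and $\|Q-\theta_f\|_{C^2}=O(h)$. Hence the eigenvalues of $\nabla^2\Phi$ lie in some interval $[c,C]$ with $c>0$.

In the expansion of $\ISB_f(hS)$ given by Corollary~\ref{cor:exp}, all terms of degree less than $k$ vanish. Thus $h^{-k}\ISB_f(h\,\cdot)=Q+O(h^{s-a})$ in $C^1$. The last term of \eqref{eq:mise} contributes $-h^dT_{K*K}(hS)$ to $\cM_f$. Its gradient is $O(h^{d+1})$ if $m=0$, and $O(h^{d+2})$ if $m\ge1$, since then $G_1=0$. In both cases it is $O(n^{-3/5})$. Therefore $\|\nabla\cM_f-\nabla\Phi\|_\infty\le C\eta_n$. As $\nabla\cM_f(S_f)=0$, we get $|\nabla\Phi(S_f)|\le C\eta_n$ and \eqref{eq:lip}.

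Since $\cS$ is convex, $\langle\nabla(\Phi+E)(\widetilde S),\widetilde S-S_f\rangle\le0$. Hence
\[
c|\widetilde S-S_f|^2\le\langle\nabla\Phi(\widetilde S)-\nabla\Phi(S_f),\widetilde S-S_f\rangle\le(\|\nabla E\|_\infty+C\eta_n)|\widetilde S-S_f|,
\]
which is \eqref{eq:stab}. For the last assertion, take $E=\cM_f-\Phi$.
\end{proof}

\begin{remark}[\textbf{The AMISE bandwidth is not accurate enough}]\label{rem:amise}
Let $d=1$ and $m=2$. Then $Q(S)=\frac14\mu_2^2R(f'')S^4-\frac1{240}h\lambda_5S^5\sum_\Gamma J^2+O(h^2)$ in $C^1$. Solving $\Phi'(S_f)=O(h^2)$ gives
\[
\frac{H_f}{h_{\AMISE}}=1+\frac{\lambda_5\sum_\Gamma J^2}{240\,\mu_2^2R(f'')}\,h_{\AMISE}+O(n^{-2/5}),
\]
where $h_{\AMISE}^5=R(K)/\{n\mu_2^2R(f'')\}$. Thus the AMISE formula has relative error of exact order $n^{-1/5}$ even with the true $R(f'')$, whereas $\rho\ge2/7$.
\end{remark}

\section{Bandwidth Selection by One-Sided Extrapolation}\label{sec:sel}

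For a pilot bandwidth $b$, define
\[
\widehat G_{j,b}(S):=\frac{b^{-j}}{n(n-1)}\sum_{i\ne l}(V_j)_{bS}(X_i-X_l),\qquad
\widehat Q_b:=\sum_{j=k}^NM_j(\Lambda)h^{j-k}\widehat G_{j,b}.
\]
Let $\widehat S_b$ be a measurable minimizer of $R(K)/\det S+\widehat Q_b(S)$ over $\cS$, and put $\widehat H_b:=h\widehat S_b$. For $m\le3$, write
\[
\tau(b):=(nb^{2a+1})^{-1/2},\qquad L_n:=\log\log n.
\]
For every $m$, let $b_*:=n^{-1/(2m+1+d)}$, so that $b_*\ge h$. Let $\mathcal B:=\{2^ib_*:i\ge0\}\cap(0,1]$.

\medskip
\noindent\fbox{\begin{minipage}{0.96\linewidth}
\textbf{Algorithm 1: Adaptive extrapolation selector.}

\smallskip
\textbf{Input:} the data; the kernels $K,V_0,\dots,V_N$; constants $\kappa$ and $\gamma$.
\begin{enumerate}[leftmargin=1.5em]
\item Put $b_0=1/\log n$. Let $\widehat m$ be the least $i\in\{0,1,2,3\}$ with $|\widehat G_{2i+1,b_0}(I)|>\sqrt{b_0}$, or $\widehat m=4$ if there is none. Use $\widehat m$ for $m$ below.
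\item If $\widehat m=4$, put $\widehat b=b_*$. Otherwise let $\widehat b$ be the largest $b\in\mathcal B$ such that
\[
\|\widehat Q_b-\widehat Q_{b'}\|_{C^1(\cS)}\le2\gamma\sqrt{L_n}\,\tau(b')\quad\text{for all }b'\in\mathcal B,\ b'\le b.
\]
\item Return $\widehat H:=\widehat H_{\widehat b}$.
\end{enumerate}
\end{minipage}}
\medskip

To control the errors uniformly in $S$, fix an integer $q>1+d(d+1)/4$. Let $\mathbb H$ be the Sobolev space of order $q$ on the interior of $\cS$. It is a Hilbert space, and $C^q(\cS)\subset\mathbb H\subset C^1(\cS)$ with continuous inclusions.

\begin{lemma}[\textbf{Bias and variance of the coefficients}]\label{lem:var}
For $k\le j\le N$ and $0<b\le1$,
\[
b^{j-k}(\widehat G_{j,b}-G_j)=\delta_b+\frac2n\sum_{i=1}^n\{z_b(X_i)-\E z_b(X_1)\}+U_b
\]
in $\mathbb H$, where $\delta_b$ is deterministic and
\[
\|\delta_b\|\le Cb^{s-a},\qquad \E\|U_b\|^2\le Cn^{-2}b^{-2k-d},\qquad \sup_x\|z_b(x)\|\le Cb^{-a-1}.
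\]
If $m\le3$, then also $\E\|z_b(X_1)\|^2\le Cb^{-2a-1}$.
\end{lemma}

\begin{proof}
We have $\E\widehat G_{j,b}(S)=b^{-j}T_{V_j}(bS)$, so the bias bound follows from Corollary~\ref{cor:exp} and \eqref{eq:V}. The other two terms form the Hoeffding decomposition of a U-statistic with the $\mathbb H$-valued kernel $S\mapsto b^{-k}(V_j)_{bS}(x-y)$. The norm of this kernel is at most $Cb^{-k-d}1_{\{|x-y|\le2\kappa b\}}$. Since $f$ is bounded, its second moment is $O(b^{-2k-d})$. The degenerate summands are orthogonal, which gives the bound on $U_b$.

The projection is
\begin{equation}\label{eq:z}
z_b(x)(S)=b^{-k}\int(V_j)_S(u)f(x+bu)\,du.
\end{equation}
By radial symmetry and \eqref{eq:V}, $(V_j)_S$ annihilates polynomials of degree less than $k$. So do its derivatives in $S$. Now $f$ has $m\le k$ bounded weak derivatives. Subtracting a Taylor polynomial of degree less than $m$ gives $\|z_b(x)\|\le Cb^{m-k}=Cb^{-a-1}$.

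If $m\le3$, then $m+1\le k$. When $\operatorname{dist}(x,\Gamma)>2\kappa b$, we may therefore subtract one more Taylor term and obtain $\|z_b(x)\|\le Cb^{-a}$. The remaining points have probability $O(b)$ by \eqref{eq:tube}.
\end{proof}

The dimension enters these bounds only through $U_b$. For $m\le3$ they give
\begin{equation}\label{eq:U}
\E\|U_b\|^2\le C\tau(b)^2(b_*/b)^{2m+1+d}.
\end{equation}

\begin{theorem}[\textbf{Upper bounds}]\label{thm:upper}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Take $b=n^{-1/(2s+1)}$ if $m\le3$, and $b=b_*$ if $m=4$. Then
\[
\lim_{C\to\infty}\limsup_{n\to\infty}\sup_{f\in\cF_{s,m}}P_f\{\err(\widehat H_b,f)>Cn^{-\rho(s,m)}\}=0.
\]
\item If $\gamma$ is a sufficiently large constant, there is $C$ such that the selector of Algorithm~1 satisfies
\[
\max_{m\le3}\ \sup_{s}\ \sup_{f\in\cF_{s,m}}P_f\Bigl\{\err(\widehat H,f)>C\Bigl(\frac{\log\log n}n\Bigr)^{\rho(s,m)}\Bigr\}\to0,
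\]
where $s$ runs over all admissible values. Also $\err(\widehat H,f)=O_P(n^{-1/2})$ uniformly over $\cF_{s,4}$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:loc} and \eqref{eq:stab},
\begin{equation}\label{eq:red}
\err(\widehat H_b,f)\le C\bigl(\|\widehat Q_b-Q\|_{C^1}+\eta_n\bigr).
\end{equation}
For $b\ge b_*$, the difference $\widehat Q_b-Q$ is a linear combination of the quantities in Lemma~\ref{lem:var}, with the bounded coefficients $M_j(\Lambda)(h/b)^{j-k}$.

\emph{Step 1: Known smoothness.} For $m\le3$, Lemma~\ref{lem:var} and \eqref{eq:U} give
\[
\E\|\widehat Q_b-Q\|_{C^1}^2\le C\{b^{2(s-a)}+\tau(b)^2\}.
\]
At $b=n^{-1/(2s+1)}\ge b_*$ both terms equal $n^{-2\rho}$. For $m=4$ and $b=n^{-1/(9+d)}$, the bound is $C(b^{2s+2}+n^{-1}+n^{-2}b^{-8-d})$. Its first and last terms are $o(n^{-1})$. This proves (i).

\emph{Step 2: The order of the singularity.} For $j\le\min(2m+1,7)$, the estimator $\widehat G_{j,b_0}(I)$ has bias $O(b_0^{\beta-j})=O(b_0)$ and variance $O(n^{-1}b_0^{-2j-d})$. By \eqref{eq:Gj}, $G_j(I)=0$ for odd $j<2m$. If $m\le3$, then $|G_{2m+1}(I)|$ is a fixed positive multiple of $\int J^2d\sigma\ge1/B$. Chebyshev's inequality shows that $P_f(\widehat m=m)\to1$ uniformly. We may therefore analyze the algorithm with $m$ in place of $\widehat m$. This settles the case $m=4$.

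\emph{Step 3: Simultaneous deviations.} Let $m\le3$. We use Bernstein's inequality in Hilbert space \cite{Pin}: independent centered variables with $\|\xi_i\|\le A$ and $\E\|\xi_i\|^2\le\varsigma^2$ satisfy
\[
P\Bigl\{\Bigl\|\frac1n\sum_i\xi_i\Bigr\|\ge t\Bigr\}\le2\exp\Bigl(-\frac{nt^2}{2\varsigma^2+2At/3}\Bigr).
\]
Apply it to the centered projections, with $A=Cb^{-a-1}$, $\varsigma^2=Cb^{-2a-1}$ and $t=\gamma'\sqrt{L_n}\tau(b)$. As $b\ge b_*\ge n^{-1/2}$, we have $At/\varsigma^2=O(\sqrt{L_n/(nb)})\to0$. For a large constant $\gamma'$, the probability is thus at most $2(\log n)^{-2}$, while $|\mathcal B|=O(\log n)$. By \eqref{eq:U},
\[
\sum_{b\in\mathcal B}P\{\|U_b\|>\sqrt{L_n}\tau(b)\}\le\frac C{L_n}\sum_{i\ge0}2^{-i}\to0.
\]
Let $b_s$ be the largest point of $\mathcal B$ not exceeding $(L_n/n)^{1/(2s+1)}$. For $b\le b_s$ we have $b^{s-a}\le\sqrt{L_n}\tau(b)$. So for large $\gamma$, with probability tending to one uniformly,
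\[
\|\widehat Q_b-Q\|_{C^1}\le\gamma\sqrt{L_n}\,\tau(b)\quad\text{for all }b\in\mathcal B,\ b\le b_s.
\]

\emph{Step 4: The selected pilot.} Since $\tau$ is decreasing, this event implies $\widehat b\ge b_s$. Consequently
\[
\|\widehat Q_{\widehat b}-Q\|_{C^1}\le\|\widehat Q_{\widehat b}-\widehat Q_{b_s}\|_{C^1}+\|\widehat Q_{b_s}-Q\|_{C^1}\le3\gamma\sqrt{L_n}\,\tau(b_s)\le C(L_n/n)^\rho.
\]
Now \eqref{eq:red} proves (ii).
\end{proof}

\section{Lower Bounds}\label{sec:low}

We perturb the density in a thin layer along the interface and leave the interface fixed. The construction works at every density that is positive at some point of its singularity. In this section constants may depend on that density.

\begin{proposition}[\textbf{Layer perturbation}]\label{prop:layer}
Let $m\le3$, let $s_0\le s_1$ be admissible, and let $f_0\in\cF_{s_1,m}(B/2)$. Suppose that $J(y_0)\ne0$ and $f_{0,+}(y_0)>0$ at some $y_0\in\Gamma$. There are $c,C>0$ such that the following holds for each small $\varepsilon>0$ and all large $n$. Whenever $s\in[s_0,s_1]$ and $1\le nb^{2s+1}\le L_n$, there is $f_1=f_0+\psi\in\cF_{s,m}(B)$ such that $f_0\ge c$ on $\{\psi\ne0\}$ and
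\begin{gather}
\|\psi\|_\infty\le C\varepsilon b^s,\qquad\|\psi\|_1\le C\varepsilon b^{s+1},\label{eq:psi}\\
\inf_{\cS}|\theta_{f_1}-\theta_{f_0}|\ge c\varepsilon b^{s-a},\qquad|S_{f_1}-S_{f_0}|\ge c\varepsilon b^{s-a}.\label{eq:sep}
\end{gather}
\end{proposition}

\begin{proof}
\emph{Step 1: Construction.} Choose a ball around $y_0$ on which $J$ has constant sign and $f_{0,+}\ge c$. If $m\ge1$, arrange also that $f_{0,-}\ge c$ there. Let $\chi\ge0$ be smooth and supported in this ball, with $\chi(y_0)=1$. Let $\zeta$ be a smooth probability density with compact support in the part of the ball where $\phi>0$. Take $\Psi\in C_c^\infty(-1,1)$ with $\Psi(t)=t^a$ near zero, recalling that $a\in\{0,1\}$, and set
\[
\psi^0:=\varepsilon b^s\chi\,\Psi(\phi/b).
\]
Add $\psi^0$ to $f_{0,+}$ alone if $m\le1$, and to both pieces if $m\ge2$. The support of $\psi^0$ has volume $O(b)$, so this changes the mass by $O(\varepsilon b^{s+1})$. Restore the mass by subtracting the corresponding multiple of $\zeta$ from both pieces.

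The resulting perturbation $\psi$ satisfies \eqref{eq:psi} and has contact of order $m$. Its derivatives of order $j$ are $O(\varepsilon b^{s-j})$, so by interpolation $\|\psi\|_{(t)}\le C\varepsilon b^{s-t}$ for $t\le s$. Hence $f_1\in\cF_{s,m}(B)$ for small $\varepsilon$ and large $n$.

\emph{Step 2: Change in the leading coefficient.} We claim that, with a constant $C_m\ne0$ and uniformly on $\cS$,
\begin{equation}\label{eq:dtheta}
\theta_{f_1}(S)-\theta_{f_0}(S)=C_m\varepsilon b^{s-a}\int_\Gamma J\chi|\nabla\phi|^a|S\nu|^k\,d\sigma+O(b^{s-a+1}).
\end{equation}
If $m\le1$, then $a=m$ and $J$ is replaced by $J+\varepsilon b^{s-a}\chi|\nabla\phi|^a$. The claim follows from \eqref{eq:theta} and $s-a\ge1$.

If $m\in\{2,3\}$, put $\mathcal A:=\dv(S^2\nabla)$, taken piecewise, and $F:=\mathcal Af_0$. By \eqref{eq:theta}, the left side of \eqref{eq:dtheta} is $\frac14\mu_2^2\{2\langle F,\mathcal A\psi\rangle+\|\mathcal A\psi\|_2^2\}$. The quadratic term is $O(b^{2s-3})=O(b^{s-a+1})$, since $s\ge m+1$. The mass correction contributes $O(b^{s+1})$ to the inner product. For $m=2$, we have $[F]=J|S\nu|^2$, and $\nabla\psi^0=\varepsilon b^{s-1}\chi|\nabla\phi|\nu$ on $\Gamma$. Integration by parts on each side gives
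\[
\langle F,\mathcal A\psi^0\rangle=-\varepsilon b^{s-1}\int_\Gamma J\chi|\nabla\phi||S\nu|^4d\sigma-\int\nabla F\cdot S^2\nabla\psi^0,
\]
and the last integral is $O(b^s)$. For $m=3$, we have $[F]=0$ and $[\nabla F]=J|S\nu|^2\nu$. Two integrations by parts give
\[
\langle F,\mathcal A\psi^0\rangle=\varepsilon b^s\int_\Gamma J\chi|S\nu|^4d\sigma+\int(\mathcal AF)\psi^0,
\]
and the last integral is $O(b^{s+1})$. This proves \eqref{eq:dtheta}. As $J\chi$ has constant sign, the first part of \eqref{eq:sep} follows.

\emph{Step 3: Change in the exact optimum.} Let $\Lambda^*(v):=-\dv\{\Lambda(v)v\}$. This function is radial, and $M_j(\Lambda^*)=jM_j(\Lambda)$. By \eqref{eq:dS} and the proof of Proposition~\ref{prop:stab},
\[
\langle S,\nabla\cM_f(S)\rangle=-\frac{dR(K)}{\det S}+h^{-k}T_{\Lambda^*}(hS)+O(n^{-3/5}).
\]
Write $\delta G_j$ for the change in $G_j$ from $f_0$ to $f_1$. Lemma~\ref{lem:lead}, including \eqref{eq:polar}, gives
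\begin{align*}
\langle S,\nabla\cM_{f_1}(S)-\nabla\cM_{f_0}(S)\rangle
&=k\{\theta_{f_1}(S)-\theta_{f_0}(S)\}+\sum_{k<j\le2m+1}jM_j(\Lambda)h^{j-k}\delta G_j(S)\\
&\quad+O\bigl(h^{2m+2-k}b^{s-m-1}+n^{-3/5}\bigr).
\end{align*}
The sum is empty for $m\le1$. For $m\ge2$ the jump $J$ is unchanged, so $\delta G_j=0$ for odd $j$. This leaves only $j=6$ when $m=3$, for which
\[
h^2|\delta G_6|\le Ch^2\bigl(\|D^3\psi\|_1+\|D^3\psi\|_2^2\bigr)\le Cb^s(h/b)^2.
\]
Next, $h^{2m+2-k}b^{s-m-1}=b^{s-a}(h/b)^{2m+2-k}$. We have $h/b\to0$ uniformly, because $2s_0+1>d+k$. Also $b^{s-a}\ge n^{-1/2}$. Hence all terms after the first are $o(b^{s-a})$, and so is $\eta_n$.

Take $S=S_{f_0}$, where $\nabla\cM_{f_0}$ vanishes. We obtain $|\nabla\cM_{f_1}(S_{f_0})|\ge c\varepsilon b^{s-a}$. Applying \eqref{eq:lip} to $f_1$ completes the proof.
\end{proof}

\begin{theorem}[\textbf{Minimax and adaptive lower bounds}]\label{thm:lower}
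Let $B$ be sufficiently large, depending on $d$ and $N$. The infima below are over all selectors.
\begin{enumerate}[label=(\roman*)]
\item For every admissible $(s,m)$ there is $c>0$ such that
\[
\liminf_{n\to\infty}\ \inf_{\widetilde H}\ \sup_{f\in\cF_{s,m}}P_f\{\err(\widetilde H,f)>cn^{-\rho(s,m)}\}\ge\tfrac14.
\]
\item For $m\le3$ and admissible $s_0<s_1$ there is $c>0$ such that
\[
\liminf_{n\to\infty}\ \inf_{\widetilde H}\ \sup_{s_0\le s\le s_1}\ \sup_{f\in\cF_{s,m}}P_f\Bigl\{\err(\widetilde H,f)>c\Bigl(\frac{\log\log n}n\Bigr)^{\rho(s,m)}\Bigr\}\ge\tfrac14.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We use the fact that $\chi^2(P_1,P_0)\le1$ implies $P_0(A^c)+P_1(A)\ge1/2$ for every event $A$. For $m\le3$, take $f_0$ from Example~\ref{ex}, and let $P_0$ be the law of the sample under $f_0$.

(i) Let $m\le3$ and apply Proposition~\ref{prop:layer} with $nb^{2s+1}=1$. By \eqref{eq:psi}, $n\int\psi^2/f_0\le C\varepsilon^2$. So the two sample laws have $\chi^2\le e^{C\varepsilon^2}-1\le1$ for small $\varepsilon$. By \eqref{eq:sep} and Lemma~\ref{lem:loc}, the events $\{\err(\widetilde H,f_i)\le cn^{-\rho}\}$, $i=0,1$, are disjoint for small $c$. The assertion follows.

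For $m=4$ the classical scaling argument applies. Take $N(0,I)$ and $N(0,t^2I)$ with $t=1+\varepsilon n^{-1/2}$. Again $\chi^2\le1$ for small $\varepsilon$. The minimizers of the MISE are multiplied by $t$, and by Proposition~\ref{prop:stab} they are unique up to relative error $o(n^{-1/2})$.

(ii) Take $q:=\lfloor\sqrt{\log n}\rfloor$ equally spaced points $t_1,\dots,t_q$ spanning $[s_0,s_1]$. Put $b_i:=(L_n/n)^{1/(2t_i+1)}$, and let $f_i=f_0+\psi_i\in\cF_{t_i,m}$ be given by Proposition~\ref{prop:layer}. The uniform mixture $\overline P$ of their sample laws satisfies
\[
1+\chi^2(\overline P,P_0)=\frac1{q^2}\sum_{i,j}\Bigl(1+\int\frac{\psi_i\psi_j}{f_0}\Bigr)^n.
\]
For $b_j\le b_i$, \eqref{eq:psi} gives
\[
n\Bigl|\int\frac{\psi_i\psi_j}{f_0}\Bigr|\le C\varepsilon^2nb_i^{t_i}b_j^{t_j+1}=C\varepsilon^2L_n\sqrt{b_j/b_i}.
\]
If $i\ne j$, then $b_j/b_i\le\exp(-c\sqrt{\log n})$, so this bound tends to zero uniformly. The diagonal terms contribute at most $q^{-1}(\log n)^{C\varepsilon^2}$, which tends to zero for small $\varepsilon$. Hence $\chi^2(\overline P,P_0)\to0$.

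Let $A:=\{\err(\widetilde H,f_0)\le c(L_n/n)^{\rho(s_1,m)}\}$. Since $\rho$ increases in $s$, we have $(L_n/n)^{\rho(s_1,m)}\le(L_n/n)^{\rho(t_i,m)}=b_i^{t_i-a}$. For small $c$, \eqref{eq:sep} therefore shows that on $A$ we have $\err(\widetilde H,f_i)>c(L_n/n)^{\rho(t_i,m)}$ for every $i$. As $f_0\in\cF_{s_1,m}$, the supremum in (ii) is at least $\max\{P_0(A^c),\overline P(A)\}\ge1/4$.
\end{proof}

\section{Weak Curvature and Limit Laws}\label{sec:lim}

For $m\ge2$ and a radial kernel, the weak-curvature functional of \cite{KL} is proportional to $\|\Delta f\|_2^2=4\theta_f(I)/\mu_2^2$. We estimate the latter by
\[
\widehat R_b:=4\mu_2^{-2}M_4(\Lambda)\,\widehat G_{4,b}(I).
\]
For $d=1$, the target is $R(f'')$ and $\widehat R_b=24\,\widehat G_{4,b}(1)$.

\begin{theorem}[\textbf{Estimation of weak curvature}]\label{thm:curv}
For $m\in\{2,3\}$, the minimax rate for estimating $\|\Delta f\|_2^2$ over $\cF_{s,m}$ is $n^{-\rho(s,m)}$, in the sense of Theorems~\ref{thm:upper}(i) and~\ref{thm:lower}(i). It is attained by $\widehat R_b$ with $b=n^{-1/(2s+1)}$. If $d=1$, $f\in\cF_{s,2}$, $nb^6\to\infty$ and $nb^{2s+1}\to0$, then
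\[
\sqrt{nb^3}\,\{\widehat R_b-R(f'')\}\xrightarrow{d}N\Bigl(0,\ \|\Omega\|_2^2\sum_{y\in\Gamma}J(y)^2f(y)\Bigr),
\]
where $\Omega(t):=24\int V_4(v)(t+v)_+^2\,dv$.
\end{theorem}

\begin{proof}
The upper bound is Lemma~\ref{lem:var} with $j=4$. The lower bound follows from the two-point argument above and the first inequality in \eqref{eq:sep}.

For the limit law, multiply the decomposition of Lemma~\ref{lem:var}, evaluated at $S=1$, by $24\sqrt{nb^3}$. The bias and the degenerate term vanish in the limit, by the two conditions on $b$. What remains is the centered sum of the variables $\sqrt{b^3/n}\,48z_b(X_i)$.

Near $y\in\Gamma$, the density equals a quadratic polynomial plus $\pm\frac12J(y)(x-y)_+^2+O(|x-y|^3)$. Thus \eqref{eq:z} gives
\[
48z_b(y+bt)=\pm b^{-2}J(y)\Omega(t)+O(b^{-1}),\qquad|t|\le2.
\]
Elsewhere $z_b=O(b^{-1})$. Also $\Omega$ vanishes outside $[-2,2]$, and $\E z_b(X_1)=O(1)$. Hence $b^3\Var\{48z_b(X_1)\}$ converges to the stated variance. The summands are uniformly $O((nb)^{-1/2})$, so Lindeberg's theorem applies.
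\end{proof}

Protection against singularities costs nothing, to first order, when there are none.

\begin{theorem}[\textbf{Efficiency in the smooth case}]\label{thm:eff}
If $d=1$ and $f\in\cF_{s,4}$, the selector of Algorithm~1 satisfies
\[
\sqrt n\Bigl(\frac{\widehat H}{H_f}-1\Bigr)\xrightarrow{d}N\Bigl(0,\ \frac{4\Var\{f^{(4)}(X_1)\}}{25\,R(f'')^2}\Bigr).
\]
This variance is the lower bound of Fan and Marron \cite{FM92}.
\end{theorem}

\begin{proof}
With probability tending to one, $\widehat m=4$ and $\widehat b=b:=n^{-1/10}$. In $\widehat Q_b-Q$, the bias and degenerate terms are $o_P(n^{-1/2})$. So are the linear terms with $j>4$, because $h/b\to0$. For $j=4$ and $x\notin\Gamma$, Taylor's formula in \eqref{eq:z} shows that $z_b(x)$ converges boundedly in $\mathbb H$ to $S\mapsto S^4f^{(4)}(x)/24$. Therefore, in $C^1(\cS)$,
\[
\widehat Q_b(S)-Q(S)=\tfrac14\mu_2^2S^4Z_n+o_P(n^{-1/2}),\qquad Z_n:=\frac2n\sum_i\{f^{(4)}(X_i)-\E f^{(4)}(X_1)\}.
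\]
By Proposition~\ref{prop:stab}, $\Phi'(S_f)=o(n^{-1/2})$. Both $S_f$ and $\widehat S_b$ converge to the solution $S_*$ of $\mu_2^2R(f'')S_*^5=R(K)$, which is interior to $\cS$. Between them, $\Phi''$ converges to $5\mu_2^2R(f'')S_*^2$. The first-order condition at $\widehat S_b$ now gives
\[
\widehat S_b/S_f-1=-Z_n/\{5R(f'')\}+o_P(n^{-1/2}),
\]
and the central limit theorem finishes the proof.
\end{proof}

\section{Discussion}\label{sec:disc}

The rates in Table~\ref{tab} are those for estimating a univariate density ($a=0$) or its derivative ($a=1$) at a point. Formula \eqref{eq:dtheta} explains why. The optimal bandwidth responds to an average, along the interface, of the value or the normal derivative of the density. Only the normal direction is localized, so the dimension drops out. The slower rates of standard selectors for kinked densities thus reflect the selectors and not the difficulty of the problem.

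The results have several limits. They concern the minimizer of the MISE, not that of the random integrated squared error, and errors are measured in probability. The constants $\kappa$ and $\gamma$ require a bound $B$ on the class, and the pilot kernels require an upper bound on $s$. The theory is asymptotic, and we make no claim about moderate samples. We have not treated the range in which $s<m+1$ or $s\le m+d/2$, jumps whose size shrinks with $n$, or interfaces with corners and crossings.

\end{document}
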